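# What an aggregation tree forgets: sharp limits for distance-assisted multiple testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedures such as DART and DART2 use the distances between hypotheses by first compressing them into an aggregation tree. We determine how much power this compression must cost. Suppose that $m$ hypotheses are located in $\mathbb R^d$, and that at least $m^{1-\beta}$ Gaussian signals of size $\sqrt{2r\log m}$ occur in clusters of $k$ near neighbors. The discovery threshold is $r=\beta/k$ with the distances and $r=\beta$ without ancillary information. We show that if $d\log d/\log m\to\gamma$, the threshold for the best balanced tree is
$$\frac{\beta}{k}+\Big(1-\frac1k\Big)\min\Big\{\beta,\frac\gamma2\Big\}.$$
Pooling the discoveries of $\exp\{(\log m)^a\}$ trees, with $a<1$, replaces $\gamma$ by $(1-a)\gamma$. A screening and refining procedure with finite-sample FDR control attains these thresholds for every set of locations. For uniformly distributed locations, no choice of balanced trees and tests does better. For paired signals on an arbitrary sparse neighbor graph, we identify the optimal risk of a tree with a graph partitioning quantity.

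## 1 Introduction

Hypotheses in genomics and imaging often come with distances, and nearby hypotheses tend to be alternative together. Some methods exploit this directly through local smoothing or weighting (Zhang et al., 2011; Cai et al., 2022). Others work with groups or hierarchies (Barber and Ramdas, 2017; Bogomolov et al., 2021). DART (Li et al., 2023) connects the two approaches: it converts the distances into an aggregation tree and then tests on the tree alone. DART2 (Xie and Li, 2024) adopts the tree as a general format for ancillary information, adds a stage to guard against misleading trees, and suggests trying several orderings.

These works leave a question open. *If the distances are perfectly informative, is there always a tree that keeps the information? If not, how many trees are needed?*

Existing optimality theory does not address this. Sharp multiple testing boundaries are known without ancillary information (Arias-Castro and Chen, 2017; Abraham et al., 2024). Detection boundaries for clusters and blocks assume access to the full geometry (Arias-Castro et al., 2011; Kou and Walther, 2022). Sharpnack et al. (2013) replace a graph by a random spanning tree and obtain guarantees for a global test. To our knowledge, no earlier result gives the loss that every tree construction must incur.

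We find that the answer changes at dimension $d\asymp\log m/\log\log m$. Our results have three parts.

- *The exact cost of one tree.* If $d\log d=o(\log m)$, a tree loses nothing to first order, whatever the locations. The loss then grows linearly in $d\log d/\log m$. Once this ratio reaches $2\beta$, the best tree for typical locations needs signals as strong as the Benjamini–Hochberg (BH) procedure does.
- *The exact benefit of many trees.* Pooling polylogarithmically many trees does not move the threshold. We give the full trade-off between the threshold and the number of trees.
- *General distances.* For paired signals, a tree is lossless exactly when the neighbor graph can be broken into subpolynomial pieces by deleting a vanishing fraction of its edges.

The geometric side has precedents in computer science. Miller et al. (1997) proved separator theorems for nearest-neighbor graphs in fixed dimension, and Dong et al. (2020) partition such graphs for similarity search. Our trees combine ball carving (Charikar et al., 1998) with local scales, as in Abraham et al. (2007). Our converse is related to lower bounds for data-dependent hashing (Andoni and Razenshteyn, 2016), and it uses the link between small sets and the number of large eigenvalues (Arora et al., 2015). The geometric fact we need, and prove, is that parts of size $d^{d/2}m^{o(1)}$ suffice for every point set and are necessary for a random one.

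Section 2 gives the procedure and the theorems, Section 3 works out examples, and Section 4 discusses their scope. All proofs are in the appendix.

## 2 Methods

### 2.1 Hypotheses and aggregation trees

There are $m=2^L$ hypotheses, with independent statistics $T_i\sim N(\theta_i,1)$ and P-values $P_i=\bar\Phi(T_i)$. The alternative set is $\Omega_1=\{i:\theta_i>0\}$. The *risk* of a rejection set $\mathcal R$ is
$$\mathrm{FDR}+\mathrm{FNR}=\mathrm E\frac{|\mathcal R\setminus\Omega_1|}{|\mathcal R|\vee1}+\mathrm E\frac{|\Omega_1\setminus\mathcal R|}{|\Omega_1|\vee1}.$$
When signals are present, rejecting nothing has risk 1.

The hypotheses have distinct locations $X_1,\dots,X_m\in\mathbb R^d$. Let $\rho_i$ be the distance from $X_i$ to its $K$th nearest other location. The *neighbor graph* $G$ joins $i$ and $i'$ when $|X_i-X_{i'}|<\min(\rho_i,\rho_{i'})$, so its degrees are below $K$. Fix $k\ge2$. A *cluster* is a set of $k$ hypotheses that is connected in $G$.

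For fixed $\beta\in(0,1)$ and $r>0$, put $\mu=\sqrt{2r\log m}$ and
$$\Theta=\{\theta:\ \Omega_1\text{ is a union of clusters},\ |\Omega_1|\ge m^{1-\beta},\ \theta_i\ge\mu\text{ on }\Omega_1\}.$$

By a *tree* we mean a complete binary tree whose leaves are the hypotheses. A node of height $\ell$ is a set of $2^\ell$ hypotheses. An automorphism $g$ is a permutation of the hypotheses that maps nodes to nodes. It acts on data by $(gT)_{g(i)}=T_i$.

**Definition 1.** A possibly randomized rule $\mathcal R$ is *tree-based* for a given tree if $\mathcal R(gT)$ has the same law as $g\mathcal R(T)$, for every data vector $T$ and every automorphism $g$. A *$J$-tree procedure* builds $J$ trees, applies a tree-based rule to each, and reports the union of the rejections. The trees and the choice of rules may be random and may depend arbitrarily on the locations and on $(k,\beta,r)$. They are chosen without seeing $\theta$ or $T$.

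Any rule that reads the nested sets and the statistics, and ignores the labels, is tree-based. This includes DART and DART2 on a complete tree. It also includes such rules on any hierarchy with equal node sizes within each layer, since that hierarchy can be refined to a binary tree. Some restriction of this kind is necessary, because the order of the leaves or an irregular shape could be used to store coordinates.

We let $m\to\infty$ with
$$K=m^{o(1)},\qquad \frac{d\log d}{\log m}\to\gamma\in[0,\infty),\qquad \frac{\log\log(3J)}{\log\log m}\to a\in[0,1).\tag{1}$$
A single tree, or polylogarithmically many trees, corresponds to $a=0$. Define
$$t_*=\min\Big\{\beta,\frac{(1-a)\gamma}{2}\Big\},\qquad r_*=\frac{\beta+(k-1)t_*}{k}.\tag{2}$$

### 2.2 Algorithm

A *companion system* is a graph on the hypotheses; adjacent hypotheses are called companions. The algorithm takes a list of $H$ such systems and has two versions.

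- The *graph version* has $H=L$. In system $\ell\in[L]$, companions are hypotheses within distance $\ell$ in $G$.
- The *forest version* has $H=JL$. For each tree and each $\ell\in[L]$, companions are hypotheses in the same node of height $\ell$. This is a $J$-tree procedure.

To build a tree, we sort the hypotheses into classes with comparable $\rho_i$. We then cut each class into cells using randomly placed balls, and list the cells consecutively along the leaves. The proof of Lemma 2 gives the details, which do not involve $\beta$ or $r$.

> **Algorithm 1.**
> 1. Initialize $\mathcal R$ as the BH rejection set at level $(1-1/L)\alpha$.
> 2. For every companion system, every $j\in[L]$ and every $u\in\{2^{-1},\dots,2^{-L}\}$, run the two stages below and add their rejections to $\mathcal R$.

#### Screening stage

Keep the hypotheses that have a small P-value and enough companions with small P-values:
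$$\hat S=\{i:\ P_i\le u,\text{ and at least }j-1\text{ companions }i'\text{ of }i\text{ have }P_{i'}\le u\}.$$

#### Refining stage

Apply BH at level $\alpha'=\alpha/(HL^3)$ to the $|\hat S|$ values $P_i/u$, $i\in\hat S$.

The two-stage layout follows DART2. Rescaling P-values after selection is the device of Heller et al. (2018) and Zhao et al. (2019). It makes the procedure valid however misleading the companions are.

**Theorem 1.** *For every $m$, every $\theta\in\mathbb R^m$ and all companion systems chosen independently of $T$, Algorithm 1 has $\mathrm{FDR}\le\alpha$.*

**Theorem 2.** *Assume (1) and $\log(1/\alpha)=o(\log m)$. The following hold uniformly over all sets of locations and all $\theta\in\Theta$.*

*(a) If $r>\beta/k$, the graph version has $\mathrm{FNR}\to0$.*

*(b) If $r>r_*$, the forest version has $\mathrm{FNR}\to0$, where the expectation includes the random trees.*

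In particular, the risk tends to zero when $\alpha=1/\log m$.

Formula (2) has a simple informal reading. To keep most neighbors together, a cell needs a radius of about $\sqrt d$ times the neighbor distance. It then contains about $d^{d/2}\approx m^{\gamma/2}$ hypotheses. In units of $\log m$, each signal supplies evidence $r$. Finding the first member of a cluster costs $\beta$, and finding each further member within its cell costs $t_*$.

### 2.3 Optimality

Our main result is that no construction avoids this cost, even one tailored to the realized locations.

**Theorem 3.** *Assume (1) and $K\ge(J\log m)^2$. If $\gamma\ge2$, assume also $K\ge e^d$. Let the locations be independent and uniform in a Euclidean ball. With probability tending to one over the locations, the following hold.*

*(a) If $r<\beta/k$, every procedure has $\sup_\Theta(\mathrm{FDR}+\mathrm{FNR})\ge1-o(1)$.*

*(b) If $r<r_*$, every $J$-tree procedure has $\sup_\Theta(\mathrm{FDR}+\mathrm{FNR})\ge1-o(1)$.*

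Both conditions on $K$ are compatible with $K=m^{o(1)}$. Thus for $\beta/k<r<r_*$, the distances allow almost perfect discovery, while the best $J$ trees are asymptotically no better than rejecting nothing.

For pairs we can dispense with Euclidean geometry. Let $G$ be any graph with all degrees between $1$ and $m^{o(1)}$. Let $\mathrm{cut}(t)$ be the smallest fraction of its edges that run between different parts of a partition into parts of size at most $m^t$. Draw $\lceil m^{1-\beta}\rceil$ edges independently and uniformly. Set $\theta_i=\mu$ at their endpoints and $\theta_i=0$ elsewhere.

**Theorem 4.** *Let $\beta/2<r<\beta$, and let $\mathfrak R$ be the infimum of the average risk over all one-tree procedures. For every fixed $\epsilon\in(0,2r-\beta)$,*
$$\mathrm{cut}(2r-\beta+\epsilon)-o(1)\ \le\ \mathfrak R\ \le\ \mathrm{cut}(2r-\beta-\epsilon)+o(1).$$
*The graph version of Algorithm 1 with $\alpha=1/\log m$ has average risk tending to zero.*

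Hence a tree matches the graph for all $r\in(\beta/2,\beta)$ if and only if $\mathrm{cut}(t)\to0$ for all $t>0$. This is hyperfiniteness in the sense of Elek (2007), with subpolynomial parts in place of bounded ones.

## 3 Examples

#### Growing dimension

Take $\beta=1/2$ and $k=4$. Theorems 2 and 3 give the following thresholds for $r$. The last row is the known threshold without ancillary information.

| Information used | $\gamma=0$ | $\gamma=1/2$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|---|
| Distances | 1/8 | 1/8 | 1/8 | 1/8 |
| $\exp\sqrt{\log m}$ trees | 1/8 | 7/32 | 5/16 | 1/2 |
| One tree | 1/8 | 5/16 | 1/2 | 1/2 |
| None | 1/2 | 1/2 | 1/2 | 1/2 |

Larger clusters do not remove the loss. As $k$ grows, $\beta/k$ tends to zero, but the one-tree threshold never falls below $\min(\beta,\gamma/2)$.

#### Planar and random networks

For planar graphs of bounded degree, repeated use of the planar separator theorem (Lipton and Tarjan, 1980) gives $\mathrm{cut}(t)\to0$ for every $t>0$. A tree is therefore lossless for pairs.

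Now let $G$ be a random $\Delta$-regular graph with $\Delta\ge3$ fixed. With probability tending to one, it is connected, and every set $A$ of $o(m)$ vertices has at least $(\Delta-2-o(1))|A|$ outgoing edges (Hoory et al., 2006, Section 4.6). Thus $\mathrm{cut}(t)\ge1-2/\Delta-o(1)$ for $0<t<1$. Cutting a spanning tree into parts of size at most $m^t$ retains $m-o(m)$ of the $\Delta m/2$ edges, so this bound is attained. By Theorem 4,
$$\mathfrak R\to1-2/\Delta\qquad\text{for every }r\in(\beta/2,\beta).$$
With ten neighbors per hypothesis, the best tree has limiting risk $0.8$, while the graph gives limiting risk zero.

## 4 Discussion

A tree can be misleading even when the distances behind it are ideal. In low dimension, a randomized construction prevents this. When $d\log d$ is comparable to $\log m$, no balanced construction does, and it is better to keep the neighbor graph. The same two stages work on the graph with the same FDR guarantee.

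Our thresholds are first-order results for independent statistics and fixed cluster size. They ignore factors $e^{O(d)}$ in the cell sizes, so they do not locate the critical dimension for a particular finite $m$. We have not run simulations.

Theorem 3 also holds, with the same proof, for an irregular binary tree completed by artificial null hypotheses whose rejections count as false. It does not cover rules that exploit an irregular shape. Nor does it cover rules that intersect the nodes of different trees, since such intersections can reconstruct the geometry.

## Appendix A. Proofs

### A.1 Proofs of main theorems

Condition (1) implies $J=m^{o(1)}$ and $d=o(\log m)$, so $e^{O(d)}=m^{o(1)}$. If $\gamma>0$, then $\log d\sim\log\log m$ and $\log(3J)=d^{a+o(1)}$. The volume $V_d$ of the unit ball satisfies
$$V_d\le(2\pi e/d)^{d/2},\qquad \sqrt{d/(2\pi)}\le V_{d-1}/V_d\le\sqrt d.$$

Call a law $\nu$ of a random $k$-set $F$ *spread* if $\max_i\nu(i\in F)\le m^{-1+o(1)}$. Its *planted prior* draws $F_1,\dots,F_n$ independently from $\nu$, where $n=\lceil m^{1-\beta}\rceil$. It sets $\theta_i=\mu$ on their union and $\theta_i=0$ elsewhere. Under this prior,
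$$\mathrm E(kn-|\Omega_1|)\le n^2\sum_i\nu(i\in F)^2\le n^2k\,m^{-1+o(1)}=o(n).\tag{A1}$$
In particular, $|\Omega_1|\ge n$ with probability tending to one. We say that $F$ is *$t$-scattered* in a tree if its members lie in $k$ different nodes of height $\lfloor tL\rfloor$.

We use four lemmas, proved in Section A.2.

**Lemma 1.** *Fix $j\ge1$ and $0\le t<\beta$ with $jr>\beta+(j-1)t$. Let $D=m^{t+o(1)}$ and $H/\alpha=m^{o(1)}$. Suppose $|\Omega_1|\ge m^{1-\beta}$ and $\theta_i\ge\mu$ on $\Omega_1$. Call an alternative supported if it has at least $j-1$ alternative companions in one of the input systems of maximum degree at most $D$. The expected number of supported alternatives missed by Algorithm 1 is $o(|\Omega_1|)$, uniformly in $\theta$ and the systems.*

**Lemma 2.** *(a) For any partition into parts of size at most $N$, there is a random tree in which each given part lies in one node of height $\ell$ with probability at least $1-N2^{-\ell}$.*

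*(b) Assume (1). For any locations there are $J$ random trees with the following property. For each fixed $t\in((1-a)\gamma/2,1)$, a given cluster lies in one node of height $\lfloor tL\rfloor$ of some tree with probability $1-o(1)$, uniformly in the locations and the cluster.*

**Lemma 3.** *Under the assumptions of Theorem 3, with probability tending to one there is a spread law $\nu$ on clusters. If $\gamma>0$, it also has the following property. For each fixed $t<\min\{1,(1-a)\gamma/2\}$, uniformly over all partitions into parts of size at most $m^t$,*
$$\nu(\text{two members of }F\text{ share a part})=o(1/J).$$

**Lemma 4.** *Let $\nu$ be spread, and average the risk over its planted prior.*

*(a) If $kr<\beta$, every procedure has average risk at least $1-o(1)$.*

*(b) Let $0<t<\beta$, $kr<\beta+(k-1)t$ and $J=m^{o(1)}$. For any $J$ fixed trees, every union of rules that are tree-based for them has average risk at least*
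$$\nu(F\text{ is }t\text{-scattered in all }J\text{ trees})-o(1).$$

*The errors are uniform in the trees and the rules.*

**Proof of Theorem 1.** Fix a run of the two stages and condition on the set $\{i:P_i\le u\}$. This determines $\hat S$ and preserves independence. A null P-value has a nondecreasing density, because $\theta_i\le0$. Its distribution function is therefore convex, so $\mathrm P(P_i/u\le x\mid P_i\le u)\le x$.

BH controls the FDR for independent P-values with super-uniform nulls (Benjamini and Hochberg, 1995; Benjamini and Yekutieli, 2001). Hence this run has FDR at most $\alpha'$. The false discovery proportion of a union is at most the sum of the individual proportions. The total FDR is thus at most $(1-1/L)\alpha+HL^2\alpha'=\alpha$. ∎

**Proof of Theorem 2.** For (a), the system with $\ell=k-1$ has degree at most $K^k=m^{o(1)}$. Every alternative has at least $k-1$ alternative companions in it. Apply Lemma 1 with $j=k$ and $t=0$.

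For (b), first suppose $t_*=\beta$. Then $r>\beta$, and Lemma 1 applies with $j=1$, $t=0$ and a system of height one. Otherwise, choose $t\in(t_*,\beta)$ with $kr>\beta+(k-1)t$. By Lemma 2(b), each alternative is supported with probability $1-o(1)$, for $j=k$ and $D=m^t$. Apply Lemma 1 conditionally on the trees. ∎

**Proof of Theorem 3.** Take $\nu$ from Lemma 3. By (A1), its planted prior gives $\Theta$ probability $1-o(1)$. Since the risk is bounded, it suffices to bound the average risk. Lemma 4(a) proves (a), and also (b) when $\gamma=0$.

If $\gamma>0$, choose $t\in(0,t_*)$ with $kr<\beta+(k-1)t$, and condition on the trees. In each tree, the nodes of height $\lfloor tL\rfloor$ form a partition into parts of size at most $m^t$. By Lemma 3 and a union bound, $F$ is $t$-scattered in all $J$ trees with probability $1-o(1)$. Lemma 4(b) completes the proof. ∎

**Proof of Theorem 4.** The uniform law on edges is spread. Put $t=2r-\beta$.

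For the lower bound we may assume $t+\epsilon<\beta$, since $\mathrm{cut}$ is nonincreasing. In any tree, at least a fraction $\mathrm{cut}(t+\epsilon)$ of the edges are $(t+\epsilon)$-scattered. Apply Lemma 4(b) with $k=2$.

For the upper bound, apply Lemma 2(a) to a partition attaining $\mathrm{cut}(t-\epsilon)$. At height $\lfloor(t-\epsilon/2)L\rfloor$, a uniform edge is split with probability at most $\mathrm{cut}(t-\epsilon)+o(1)$. The endpoints of every unsplit planted edge are supported, with $j=2$ and $D=m^{t-\epsilon/2}$. Lemma 1, (A1) and Theorem 1 with $\alpha=1/\log m$ give the bound. For the graph version, every alternative is supported with $j=2$ and $D=m^{o(1)}$. ∎

### A.2 Proofs of lemmas

**Proof of Lemma 1.** Choose $r_1,r_2$ with
$$\frac{\beta+(j-1)t}{j}<r_1<r_2<\min(r,1),$$
and let $u=2^{-\lceil r_1L\rceil}$. Note that $r_1>t$.

Consider the run with this $j$ and $u$ on a system of degree at most $D$. At most $D|\Omega_1|$ nulls have an alternative companion. Any other null enters $\hat S$ with probability at most $u(Du)^{j-1}$. Hence
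$$\mathrm E|\hat S|\le|\Omega_1|+uD|\Omega_1|+mu^jD^{j-1}=(1+o(1))|\Omega_1|.\tag{A2}$$

For each supported alternative, designate a system and $j-1$ companions that witness its support. Call it *strong* if it and these companions all have P-values at most $m^{-r_2}$. Since $r_2<r$, it is strong with probability $1-o(1)$.

Let $B$ be the set of strong alternatives designated to a given system. For large $m$ we have $B\subset\hat S$, and $P_i/u\le2m^{r_1-r_2}$ on $B$. The refining stage rejects all of $B$ whenever $2m^{r_1-r_2}\le\alpha'|B|/|\hat S|$. So in every case
$$|B\setminus\mathcal R|\le2m^{r_1-r_2}|\hat S|/\alpha'.$$
Take expectations, use (A2), and sum over the systems. The total is $o(|\Omega_1|)$ because $H/\alpha'=m^{o(1)}$. ∎

**Proof of Lemma 2.** (a) List the parts consecutively, apply a uniform cyclic shift, and take the dyadic intervals as nodes. A part contains fewer than $N$ gaps between consecutive members. Each gap becomes a boundary at height $\ell$ with probability $2^{-\ell}$.

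(b) Put $W=\sqrt{\log m/d}$, so that $W\to\infty$ and $Wd=o(\log m)$. Set
$$\lambda=1/W\ \text{ if }a\gamma=0,\qquad \lambda=\sqrt{(\log J)/8}\ \text{ otherwise}.$$
We build the $J$ trees independently as follows.

*Step 1: scale classes.* Draw $\omega$ uniformly from $[0,W]$, and classify the hypotheses by $\lfloor(\log_2\rho_i+\omega)/W\rfloor$.

The closed ball $B(X_i,\rho_i)$ contains at least $K+1$ locations. So neighbors satisfy $\rho_{i'}\le\rho_i+|X_i-X_{i'}|\le2\rho_i$. The values $\log_2\rho_i$ on a cluster $F$ therefore have range at most $k$, and $F$ lies in one class with probability at least $1-k/W$. If the radii of that class range over $[\rho,2^W\rho)$, then $F$ has diameter at most $\sigma=k2^W\rho$.

*Step 2: cells.* Within this class, put $R=\sigma\sqrt d/\lambda$. Draw independent uniform centers from the union of the balls $B(X_i,R)$. Assign each location to the first center within distance $R$. This divides the class into cells.

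In a cell, choose a maximal set of locations with pairwise distances at least $\rho$. By comparing volumes, it has at most $(1+2R/\rho)^d$ members. The open balls of radius $\rho$ around them cover the cell, and each contains at most $K$ locations. Every cell thus has size at most
$$K\big(1+2k2^W\sqrt d/\lambda\big)^d=m^{(1-a)\gamma/2+o(1)}.\tag{A3}$$

Form the tree by applying (a) to the cells of all classes. By (A3), a given cell lies in one node of height $\lfloor tL\rfloor$ with probability $1-o(1)$.

*Step 3: keeping a cluster whole.* Suppose $F$ lies in one class, and let
$$\iota=\frac{\mathrm{vol}\bigcap_{i\in F}B(X_i,R)}{V_dR^d}.$$
The cluster lies in one cell if the first center to fall in the union of these $k$ balls falls in their intersection. This has probability at least $\iota/\{\iota+k(1-\iota)\}\ge\iota/k$.

Suppose $a\gamma=0$. Shifting a ball by at most $\sigma$ uncovers volume at most $\sigma V_{d-1}R^{d-1}$. So $1-\iota\le k\lambda\to0$, and the first tree already succeeds with probability $1-o(1)$.

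Suppose $a\gamma>0$. Then $\lambda\to\infty$ and $\lambda^2=o(d)$. Place one member of $F$ at the origin, and take a $k$-dimensional subspace $E$ containing all its locations. The intersection of the balls contains every $z$ with $|z_E|\le\sigma$ and $|z_{E^\perp}|^2\le R^2-4\sigma^2$. For large $m$ and a constant $c_k>0$,
$$\iota\ge\frac{V_kV_{d-k}}{V_d}\Big(\frac{\lambda}{\sqrt d}\Big)^k\Big(1-\frac{4\lambda^2}{d}\Big)^{d/2}\ge c_ke^{-4\lambda^2}=c_kJ^{-1/2}.$$
Each tree succeeds with probability at least a constant times $J^{-1/2}$. Since $J\to\infty$, some tree succeeds with probability $1-o(1)$. ∎

The proof of Lemma 3 needs two tools. The first is a matrix Chernoff inequality. Let $y_i$ be at most $m$ independent vectors in a separable Hilbert space. Suppose $\|y_i\|\le1$ and $\|\sum_i\mathrm Ey_iy_i^*\|\le M$, where $M\ge1$. Then
$$\mathrm P\Big(\Big\|\sum_iy_iy_i^*\Big\|>2M\Big)\le2(m+1)(e/4)^M.\tag{A4}$$
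In finite dimension this is a case of Theorem 7.2.1 of Tropp (2015). Indeed, raising the top eigenvalue of the mean to $M$ gives a semidefinite upper bound whose ratio of trace to norm is at most $m+1$. The general case follows by taking increasing finite-rank projections.

The second tool is a Fourier estimate.

**Lemma 5.** *Let $\psi(\xi)=\mathrm Ee^{-2\pi\mathrm i\,\xi\cdot Y}$, where $Y$ is uniform on $B(0,\rho)\subset\mathbb R^d$ and $d\ge2$. If $0<s\le d/4$ and $|\xi|\ge\sqrt{ds}/(\pi\rho)$, then $|\psi(\xi)|^2\le2e^{-s}$.*

**Proof.** Put $x=2\pi\rho|\xi|$, so that $x^2\ge4ds$. Then $\psi(\xi)=\mathrm Ee^{\mathrm ixU}$, where $U$ has density proportional to $(1-w^2)^{(d-1)/2}$ on $[-1,1]$.

Let $y=s/x$, and move the contour of integration to $z=w+\mathrm iy(1-w^2)$. On this contour,
$$|1-z^2|\le(1+2y^2)(1-w^2),\qquad |dz/dw|\le1+2y^2,\qquad |e^{\mathrm ixz}|=e^{-s(1-w^2)}.$$
Therefore
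$$|\psi(\xi)|\le e^{(d+1)y^2-s}\,\mathrm Ee^{sU^2}\le e^{-s/2}\,\mathrm Ee^{sU^2}.$$
Finally, $\mathrm EU^{2j}=(2j-1)!!/\prod_{i=1}^j(d+2i)\le(2j-1)!!/d^j$. Hence $\mathrm Ee^{sU^2}\le(1-2s/d)^{-1/2}\le\sqrt2$. ∎

**Proof of Lemma 3.** Scale the sampling ball to have volume one, center $0$ and radius $R_0$. Put $v=K/(2m)$, and define $\rho$ by $V_d\rho^d=v$.

*Step 1: the law $\nu$.* Call a point $x$ *inner* if $|x|^2\le R_0^2-\rho^2$. For such $x$, at least half of $B(x,\rho)$ lies in the sampling ball, namely the points $x+z$ with $x\cdot z\le0$.

The inner points have volume $q=(1-v^{2/d})^{d/2}$. Since $v^{2/d}\to0$, we have $\log(1/q)\le dv^{2/d}$ for large $m$. This bound tends to zero if $\gamma<2$, and it equals $d^{1-2/\gamma+o(1)}$ if $\gamma>0$. With the assumptions on $K$, it follows that for large $m$
$$q=m^{-o(1)},\qquad qK\ge(J\log m)^2/2.\tag{A5}$$

Split the indices into fixed halves $I_1$ and $I_2$. For $c\in I_1$, let $N(c)=\{i\in I_2:|X_i-X_c|\le\rho\}$. Since $K\ge\log^2m$, binomial Chernoff bounds show that the following hold with probability tending to one:

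1. Every ball $B(X_i,\rho)$ contains fewer than $K$ other locations.
2. At least $qm/4$ indices $c\in I_1$ have inner locations.
3. Each such $c$ has $|N(c)|\ge K/16$.

By the first property, locations within distance $\rho$ are neighbors in $G$. Let $F$ consist of a uniformly chosen inner $c\in I_1$ and a uniform $(k-1)$-subset of $N(c)$. Then $F$ is a cluster. Its law $\nu$ is spread, because $\nu(i\in F)\le64k/(qm)$.

From now on assume $\gamma>0$.

*Step 2: reduction to a quadratic form.* For a partition with parts $A$, put
$$Q=\sum_{c\in I_1}\sum_A|A\cap N(c)|^2,\qquad \pi_c=\max_A\frac{|A\cap N(c)|}{|N(c)|}\quad(c\text{ inner}).$$
Given $c$, draw the other members of $F$ in random order. Any two specified members share a part with probability at most $\pi_c$. By Cauchy–Schwarz and properties 2 and 3,
$$\nu(\text{two members share a part})\le\binom k2(\mathrm E\pi_c^2)^{1/2}\le16k^2\Big(\frac{Q}{qmK^2}\Big)^{1/2}.\tag{A6}$$

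Set $\varepsilon=q/(J^2\sqrt{\log m})$. It suffices to prove that $Q\le4\varepsilon mK^2$ for all admissible partitions simultaneously. The right side of (A6) is then at most $32k^2J^{-1}(\log m)^{-1/4}$.

By (A5), $\varepsilon K\ge(\log m)^{3/2}/2$. So the bound (A4) with $M=\varepsilon K$ tends to zero.

*Step 3: the overlap matrix.* For $i\in I_2$, let $\phi_i=v^{-1/2}\mathbf 1_{B(X_i,\rho)}\in L^2(\mathbb R^d)$. Let $\Gamma$ be the Gram matrix of these unit vectors. Their Fourier transforms are
$$\hat\phi_i(\xi)=\sqrt v\,\psi(\xi)e^{-2\pi\mathrm i\,\xi\cdot X_i}.$$

Put $s=\log(2/\varepsilon)$ and $a'=\max(a,1-2/\gamma)<1$. Then $s\le d^{a'+o(1)}$, so $s\le d/4$ for large $m$. Let $\Lambda=\{|\xi|\le\sqrt{ds}/(\pi\rho)\}$. Write $\Gamma=\Gamma^{\rm low}+\Gamma^{\rm high}$ by integrating over $\Lambda$ and its complement.

Every entry of $\Gamma^{\rm low}$ has modulus at most $v\,\mathrm{vol}(\Lambda)$, and
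$$\mathrm{vol}(\Lambda)=\frac{V_d^2(ds)^{d/2}}{\pi^dv}\le\frac{2m}{K}\Big(\frac{4e^2s}{d}\Big)^{d/2}\le m^{1-(1-a')\gamma/2+o(1)}.\tag{A7}$$

The matrix $\Gamma^{\rm high}$ is the Gram matrix of the independent vectors $y_i=\hat\phi_i\mathbf 1_{\Lambda^c}$. The density of $X_i$ is at most one. So Plancherel's identity and Lemma 5 give, for every $f\in L^2$,
$$\mathrm E|\langle y_i,f\rangle|^2\le v\int_{\Lambda^c}|\psi|^2|f|^2\le v\varepsilon\|f\|^2.$$
Thus $\|\sum_i\mathrm Ey_iy_i^*\|\le\varepsilon K$. By (A4), with probability tending to one,
$$\|\Gamma^{\rm high}\|\le2\varepsilon K.\tag{A8}$$

*Step 4: the centers.* Condition on the locations indexed by $I_2$. For $c\in I_1$, let $b_c\in\mathbb R^{I_2}$ be the indicator of $N(c)$ if $|N(c)|\le K$, and zero otherwise. These vectors are independent. For $f\in\mathbb R^{I_2}$,
$$\mathrm E(f^\top b_c)^2\le\int_{\mathbb R^d}\Big(\sum_if_i\mathbf 1_{B(X_i,\rho)}\Big)^2=vf^\top\Gamma f.$$

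Put $\Sigma=\Gamma+\varepsilon K\,\mathrm{Id}$. The vectors $\sqrt\varepsilon\,\Sigma^{-1/2}b_c$ have norm at most one, and their second-moment matrices sum to a matrix of norm at most $\varepsilon K$. By (A4), with probability tending to one,
$$\sum_cb_cb_c^\top\preceq2K\Sigma.\tag{A9}$$

*Step 5: all partitions at once.* None of the events above involves a partition. By property 1, no $b_c$ is truncated. Evaluate (A9) at the indicator of each $A\cap I_2$ and sum over the parts. At most $m^{1+t}/2$ ordered pairs in $I_2$ share a part, so (A8) gives
$$Q\le2K\Big\{\frac m2\cdot3\varepsilon K+\frac{m^{1+t}}2v\,\mathrm{vol}(\Lambda)\Big\}\le mK^2\big\{3\varepsilon+m^{t-1}\mathrm{vol}(\Lambda)\big\}.$$
We have $(1-a')\gamma/2=\min\{1,(1-a)\gamma/2\}>t$. By (A7), $m^{t-1}\mathrm{vol}(\Lambda)$ is polynomially small, whereas $\varepsilon=m^{-o(1)}$. Hence $Q\le4\varepsilon mK^2$ for large $m$. ∎

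**Proof of Lemma 4.** We use a truncated form of the overlap calculation for planted structures (Addario-Berry et al., 2010; see also Lee et al., 2025).

*Step 1: short lists.* For $\delta>0$, let $\mathcal R'=\mathcal R$ if $|\mathcal R|\le nm^\delta$, and $\mathcal R'=\emptyset$ otherwise. A longer list has false discovery proportion at least $1-km^{-\delta}$. Also,
$$\frac{|\mathcal R'\cap\Omega_1|}{|\Omega_1|}\le\frac{|\mathcal R'\cap\Omega_1|+kn-|\Omega_1|}{kn}.$$
Write $F=F_n$. By exchangeability and (A1),
$$\text{average risk}\ge1-\mathrm P(F\cap\mathcal R'\ne\emptyset)-o(1).\tag{A10}$$

Condition on $F_1,\dots,F_{n-1}$. Let $\mathrm P_0$ be the law of the data with only these clusters present, and let $\mathrm P_F$ be the law after adding $F$.

For $\zeta>0$, let $Y_i=\exp(\mu T_i-\mu^2/2)$ if this quantity is at most $m^{r+\zeta}$, and $Y_i=0$ otherwise. When $\theta_i=\mu$, truncation has probability at most $m^{-\zeta^2/(4r)}$. When $\theta_i=0$,
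$$\mathrm EY_i\le1,\qquad \mathrm EY_i^2\le m^{r+\zeta}.\tag{A11}$$

*Step 2: part (a).* Choose $\zeta,\delta$ with $k(r+\zeta)+\delta<\beta$. Adding $F$ changes at most $k$ means, so
$$\mathrm P_F(F\cap\mathcal R'\ne\emptyset)\le km^{-\zeta^2/(4r)}+m^{k(r+\zeta)}\mathrm P_0(F\cap\mathcal R'\ne\emptyset).$$
The law $\mathrm P_0$ does not depend on $F$. Averaged over $F\sim\nu$, the last probability is at most $nm^{\delta-1+o(1)}=m^{\delta-\beta+o(1)}$. Now (A10) proves (a).

*Step 3: symmetry in one tree.* The assumptions of (b) imply $r<\beta$. The linear function $j\mapsto\beta+(j-1)t-jr$ is thus positive at $j=1$ and at $j=k$. Choose $\eta\in(0,\beta-t)$ so that it is at least $3\eta$ on $[1,k]$. Put
$$h=\lfloor(\beta-\eta)L\rfloor,\qquad \delta=\eta/2,\qquad \zeta=\eta/(2k).$$

Fix one tree and a tree-based rule. Its truncation $\mathcal R'$ is also tree-based. Let $U$ be the union of the height-$h$ nodes that meet $F$. Each leaf belongs to $U$ with $\nu$-probability at most $2^hm^{-1+o(1)}$. Consequently,
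$$\nu(U\text{ meets }F_1\cup\dots\cup F_{n-1})\le m^{-\eta+o(1)},\qquad \mathrm E_{F\sim\nu}\mathrm E_0|\mathcal R'\cap U|\le m^{-\eta/2+o(1)}.\tag{A12}$$

Fix a $t$-scattered $F$ whose $U$ misses the other clusters. Let $g$ be uniform among the automorphisms that preserve each height-$h$ node and fix every leaf outside $U$. It is described by independent fair swaps at the nodes of heights $1,\dots,h$ inside $U$.

The restriction of $g$ to a nonempty $B\subset F$ determines the swap at every such node meeting $B$. Since $F$ is scattered, for large $m$ the number of these nodes is at least
$$h+(|B|-1)\lfloor tL\rfloor\ge(r|B|+\eta)L.$$
There are at most $k^k$ maps from $B$ to $F$. Hence
$$\mathrm P_g(gB\subset F)\le k^km^{-r|B|-\eta}.\tag{A13}$$

*Step 4: second moment.* By Definition 1, $\mathrm P_F(F\cap\mathcal R'\ne\emptyset)=\mathrm P_{gF}(gF\cap\mathcal R'\ne\emptyset)$ for every such $g$. For $x\in U$, define
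$$Z_x=\mathrm E_g\Big[\mathbf 1\{x\in gF\}\prod_{i\in gF}Y_i\Big].$$
Average over $g$, change measure to $\mathrm P_0$, and apply Cauchy–Schwarz:
$$\begin{aligned}\mathrm P_F(F\cap\mathcal R'\ne\emptyset)&\le km^{-\zeta^2/(4r)}+\mathrm E_0\sum_{x\in\mathcal R'\cap U}Z_x\\&\le km^{-\zeta^2/(4r)}+\big(\mathrm E_0|\mathcal R'\cap U|\big)^{1/2}\Big(\sum_{x\in U}\mathrm E_0Z_x^2\Big)^{1/2}.\end{aligned}\tag{A14}$$

Let $g'$ be an independent copy of $g$, and let $O=|gF\cap g'F|$. Then $O$ has the law of $|gF\cap F|$. By (A11) and (A13),
$$\sum_{x\in U}\mathrm E_0Z_x^2\le\mathrm E\big[O\,m^{(r+\zeta)O}\big]\le k^{k+1}\sum_{\emptyset\ne B\subset F}m^{\zeta|B|-\eta}\le2^kk^{k+1}m^{-\eta/2}.$$

Insert this in (A14), average over $F$, and use (A12) with Jensen's inequality. For large $m$ we obtain
$$\mathrm P(F\text{ is }t\text{-scattered and }F\cap\mathcal R'\ne\emptyset)\le m^{-\kappa},\tag{A15}$$
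where $\kappa>0$ depends only on $\eta,k,r$.

*Step 5: pooling.* The truncation of a union is contained in the union of the truncations. Summing (A15) over the trees shows that the pooled list satisfies
$$\mathrm P(F\cap\mathcal R'\ne\emptyset)\le1-\nu(F\text{ is }t\text{-scattered in all trees})+Jm^{-\kappa}.$$
Since $J=m^{o(1)}$, (A10) proves (b). ∎

## References

Abraham, I., Bartal, Y., Neiman, O., 2007. Local embeddings of metric spaces. *Proceedings of STOC*.

Abraham, K., Castillo, I., Roquain, É., 2024. Sharp multiple testing boundary for sparse sequences. *Annals of Statistics* 52.

Addario-Berry, L., Broutin, N., Devroye, L., Lugosi, G., 2010. On combinatorial testing problems. *Annals of Statistics* 38.

Andoni, A., Razenshteyn, I., 2016. Tight lower bounds for data-dependent locality-sensitive hashing. *Proceedings of SoCG*.

Arias-Castro, E., Candès, E.J., Durand, A., 2011. Detection of an anomalous cluster in a network. *Annals of Statistics* 39.

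Arias-Castro, E., Chen, S., 2017. Distribution-free multiple testing. *Electronic Journal of Statistics* 11.

Arora, S., Barak, B., Steurer, D., 2015. Subexponential algorithms for unique games and related problems. *Journal of the ACM* 62.

Barber, R.F., Ramdas, A., 2017. The p-filter: multilayer false discovery rate control for grouped hypotheses. *Journal of the Royal Statistical Society B* 79.

Benjamini, Y., Hochberg, Y., 1995. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society B* 57.

Benjamini, Y., Yekutieli, D., 2001. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics* 29.

Bogomolov, M., Peterson, C.B., Benjamini, Y., Sabatti, C., 2021. Hypotheses on a tree: new error rates and testing strategies. *Biometrika* 108.

Cai, T.T., Sun, W., Xia, Y., 2022. LAWS: a locally adaptive weighting and screening approach to spatial multiple testing. *Journal of the American Statistical Association* 117.

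Charikar, M., Chekuri, C., Goel, A., Guha, S., Plotkin, S., 1998. Approximating a finite metric by a small number of tree metrics. *Proceedings of FOCS*.

Dong, Y., Indyk, P., Razenshteyn, I., Wagner, T., 2020. Learning space partitions for nearest neighbor search. *Proceedings of ICLR*.

Elek, G., 2007. The combinatorial cost. *L'Enseignement Mathématique* 53.

Heller, R., Chatterjee, N., Krieger, A., Shi, J., 2018. Post-selection inference following aggregate level hypothesis testing in large-scale genomic data. *Journal of the American Statistical Association* 113.

Hoory, S., Linial, N., Wigderson, A., 2006. Expander graphs and their applications. *Bulletin of the American Mathematical Society* 43.

Kou, J., Walther, G., 2022. Large-scale inference with block structure. *Annals of Statistics* 50.

Lee, D.Z., Pernice, F., Rajaraman, A., Zadik, I., 2025. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

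Li, X., Sung, A.D., Xie, J., 2023. DART: distance assisted recursive testing. *Journal of Machine Learning Research* 24.

Lipton, R.J., Tarjan, R.E., 1980. Applications of a planar separator theorem. *SIAM Journal on Computing* 9.

Miller, G.L., Teng, S.-H., Thurston, W., Vavasis, S.A., 1997. Separators for sphere-packings and nearest neighbor graphs. *Journal of the ACM* 44.

Sharpnack, J., Singh, A., Krishnamurthy, A., 2013. Detecting activations over graphs using spanning tree wavelet bases. *Proceedings of AISTATS*.

Tropp, J.A., 2015. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.

Xie, J., Li, X., 2024. DART2: a robust multiple testing method to smartly leverage helpful or misleading ancillary information. arXiv:2409.03618.

Zhang, C., Fan, J., Yu, T., 2011. Multiple testing via FDR$_L$ for large-scale imaging data. *Annals of Statistics* 39.

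Zhao, Q., Small, D.S., Su, W., 2019. Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *Journal of the American Statistical Association* 114.
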